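# SPANNING TREE AND ARBORESCENCE PROBLEMS WITH PARTIALLY ORDERED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spanning tree problems whose costs are added in a commutative semigroup and compared by a compatible order that need not be total. The task is to find one tree for each minimal cost, using only additions and comparisons. Let $w\ge 2$ be a known bound on the width of the order. For undirected graphs with $m$ edges we give a Monte Carlo algorithm that works in every such semigroup and uses $(wm)^{O(\log^2 m)}$ operations. When addition preserves strict inequalities, a deterministic algorithm uses $w^{O(\log^2 m)}$ operations. For directed graphs and cancellative orders, we show that $m^{O(w^2)}$ constrained runs of Edmonds' algorithm find an arborescence of every minimal cost.

**Key words.** Spanning Tree, Arborescence, Partially Ordered Semigroup, Pareto Optimality, Edmonds' Algorithm.

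## 1. Introduction

The algorithm of Chu and Liu [4] and Edmonds [6] finds a minimum-cost arborescence when the costs are real numbers. Georgiadis [8] showed that it extends to any totally preordered commutative semigroup, which brings the sum, bottleneck and lexicographic objectives under one proof. Burkard, Hahn and Zimmermann [3] had treated the assignment problem in a similar setting, with an additional divisibility axiom.

Totality is lost as soon as a tree is judged by a second criterion, or must meet a side condition. There are then several minimal costs, and their number is bounded by the *width* of the order, the largest number of pairwise incomparable elements. For shortest paths in an acyclic graph, one simply stores all minimal costs at each node. No such fixed recursion is efficient for trees, because dynamic programs for arborescences and for spanning trees have exponential size [10], [11]. Perny and Spanjaard [15] extended the greedy algorithms to partial preferences, with exponential worst-case running time.

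More is known for particular orders. Determinants decide which small integer lengths are attained by an arborescence [2]. Matroid bases with group labels or exact weights are studied in [7], [9], [12], [13], mainly with the group, the weights or the set of forbidden labels as a parameter. For matroids given by an oracle, the exact weight problem has no pseudo-polynomial algorithm [5]. All these methods rely on the particular form of the labels.

In this paper we drop totality from the axioms of [8] and prove two results.

- For undirected graphs, small width is enough. With no further axiom, a randomized algorithm finds all minimal costs in time quasi-polynomial in the width and the size of the graph. If addition preserves strict inequalities, the algorithm is deterministic, and it is enough that paths with doubled edges have few minimal costs.
- For directed graphs and cancellative orders, the problem is polynomial for every fixed width.

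The directed result is the weaker one, since it needs cancellation and its exponent grows with the width. We do not know whether the first result extends to directed graphs, or whether its bound can be made polynomial.

We borrow three ideas. Lemma 3.2 adapts the halving of shattered sets that Alon, Hanneke, Holzman and Moran [1] use for partial concept classes. Ties are broken with the isolation lemma [14]. Lemma 4.4 is the usual pigeonhole argument on independent exchanges, as in [13].

Section 2 fixes the notation. Sections 3 and 4 treat undirected and directed graphs, and Section 5 describes special cases.

## 2. Terminology and Definitions

Let $V$ be a set with a relation $\preceq$ and an operation $\oplus$. We always assume the following properties.

1. The relation $\preceq$ is reflexive and transitive.
2. The operation $\oplus$ is commutative and associative.
3. If $v_1\preceq v_2$ and $v_3\preceq v_4$, then $v_1\oplus v_3\preceq v_2\oplus v_4$.

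Two elements are *comparable* if one is $\preceq$ the other. We write $u\sim v$ if both relations hold, and $u\prec v$ if only $u\preceq v$ holds. The set $V$ has *width at most $w$* if among any $w+1$ elements, two are comparable. The setting of [8] is $w=1$.

Two more properties are assumed only where stated. The second implies the first.

4. (Strictness) If $v_1\prec v_2$, then $v_1\oplus v\prec v_2\oplus v$.
5. (Cancellation) If $v_1\oplus v\preceq v_2\oplus v$, then $v_1\preceq v_2$.

Let $G=(N,A)$ have $n$ nodes and $m\geq 2$ edges or arcs, with parallel ones allowed and no loops. Each $a\in A$ has a cost $c_a\in V$. The cost $C(X)$ of a nonempty set $X\subseteq A$ is the $\oplus$-sum of the costs of its members. An addition or comparison in $V$ counts as one operation. Logarithms are to base 2.

A *tree* is a spanning tree in Section 3, and a spanning arborescence directed out of a given root $r$ in Section 4. We assume that a tree exists. A tree $T$ is *efficient* if no tree $T'$ has $C(T')\prec C(T)$. A *complete set* contains one efficient tree from each $\sim$-class of efficient costs, so it has at most $w$ members. A list of trees that contains a complete set can be reduced to one by pairwise comparisons.

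A *transversal* of a family of disjoint pairs of edges contains one edge from each pair. The corresponding *doubled path* is a path whose links are these pairs, each taken as two parallel edges. Its spanning trees are the transversals.

As an example, let $V=\mathbb R\times\mathbb Z_2$, with $(x,g)\preceq(y,h)$ if $x\le y$ and $g=h$. The width is 2. Take a doubled path with costs $(0,0),(1,1)$ on its first link and $(0,0),(2,1)$ on its second. Its trees cost $(0,0),(1,1),(2,1),(3,0)$, and only the first two are efficient. Comparing the two edges of a link decides nothing, but comparing the sums does.

## 3. The Undirected Problem and Its Algorithm

**THEOREM 3.1.** *Let $G$ be a connected undirected graph and let $w\ge2$ be given.*

*(a) Suppose that $V$ has width at most $w$. A randomized algorithm finds a complete set, with probability at least $1/2$, in $(wm)^{O(\log^2m)}$ operations.*

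*(b) Suppose that Property 4 holds, and that every doubled path formed from edges of $G$ has a complete set of size at most $w$. (The latter holds if $V$ has width at most $w$.) A deterministic algorithm finds a complete set in $w^{O(\log^2m)}$ operations.*

We first work with an abstract relation $\trianglelefteq$ between edge sets of equal size. It is assumed to have the following properties, for a given integer $d\ge1$.

**A:** If $X\trianglelefteq Y$ and $Z$ is disjoint from $X\cup Y$, then $X\cup Z\trianglelefteq Y\cup Z$.

**B:** No family of $d+1$ disjoint pairs of edges has pairwise incomparable transversals.

A tree $T^*$ is *isolated* if no other tree $T$ satisfies $T\trianglelefteq T^*$. We shall list all isolated trees. The method uses a short list of exchanges to predict which of two edges belongs to $T^*$, and enumerates the few places where the predictions fail.

A *list* $M$ is a set of ordered pairs $(e,f)$ of edges in which no edge occurs twice. For $I\subseteq M$, let $M[I]$ consist of the second edges of the pairs in $I$ and the first edges of the other pairs. The list is *admissible* if $M[I]\trianglelefteq M[\emptyset]$ holds for no nonempty $I$. By Property A, sublists of an admissible list are admissible.

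Let $\Gamma$ be a family of unordered pairs of edges, disjoint from each other and from the edges of $M$. We call $\Gamma$ *free over $M$* if every way of ordering its pairs and adding them to $M$ gives an admissible list. Let $\varphi(M)$ be the number of families free over $M$, including the empty family when $M$ is admissible.

**LEMMA 3.2.** *We have $\varphi(\emptyset)\le m^{2d}$, and $\varphi(M)\ge1$ for admissible $M$. If $e\neq f$ do not occur in $M$, then*
$$\varphi(M+(e,f))+\varphi(M+(f,e))\le\varphi(M).\tag{3.1}$$

*Proof.* Every subfamily of a family free over $M$ is free over $\emptyset$, which means that its transversals are pairwise incomparable. By Property B, a free family therefore has at most $d$ pairs. Hence $\varphi(\emptyset)\le(1+\binom m2)^d\le m^{2d}$. The second statement follows from the definition.

If $\Gamma$ is counted by a term on the left of (3.1), then it is free over $M$ and does not contain $\{e,f\}$. If it is counted by both terms, then $\Gamma+\{e,f\}$ is also free over $M$. This proves (3.1). $\square$

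We say that $e$ *beats* $f$ with respect to $M$ if $\varphi(M+(e,f))>\varphi(M)/2$. By (3.1), two edges cannot beat each other. Put
$$h=\lfloor 2d\log m\rfloor .$$
Suppose that an admissible list is built by repeatedly adding a pair $(e,f)$ in which $e$ does not beat $f$ with respect to the list so far. Each addition at least halves $\varphi$, so *the list has at most $h$ pairs*. For lists of this size, direct enumeration decides whether $e$ beats $f$ with $m^{O(d)}$ tests of $\trianglelefteq$.

Next we describe the admissible lists supplied by an isolated tree $T^*$. For $f\notin T^*$, let $P(f)$ be the path of $T^*$ between the ends of $f$. An *exchange* is a pair $(e,f)$ with $f\notin T^*$ and $e\in P(f)$. For two distinct exchanges write $(e,f)\to(e',f')$ if $e'\in P(f)$.

**LEMMA 3.3.** *If $T^*$ is isolated, a list of exchanges on which $\to$ has no cycle is admissible.*

*Proof.* Let $I$ be a nonempty sublist. Some $(e,f)\in I$ has no incoming arrow from $I$. Replacing $e$ by $f$ gives a spanning tree and leaves the paths of the other members of $I$ unchanged. By induction, performing all exchanges of $I$ gives a spanning tree $T\neq T^*$. If $M[I]\trianglelefteq M[\emptyset]$, then Property A with $Z=T^*-M[\emptyset]$ gives $T\trianglelefteq T^*$, a contradiction. $\square$

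The algorithm maintains a forest $F$, a set of *live* edges and four lists $M_1,\dots,M_4$. Initially all edges are live, and $F$ and the lists are empty. A *component* is a component of $(N,F)$. It is *frozen* if it contains an end of an edge occurring in $M_1$, $M_2$ or $M_3$.

To *join* a live edge is to move it into $F$ and discard the live edges whose ends now lie in one component. To *close* a component $S$ by a live edge $e$ leaving it is to discard all other live edges leaving $S$ and then join $e$.

A run consists of $n-1$ steps, each of which joins one edge. It is controlled by an *advice*, which is a sequence of at most $16h$ instructions, each tagged with a step number. A component is named by one of its nodes. There are three kinds of instruction.

- **Correct**$(e,f,k)$: add $(e,f)$ to $M_k$, discard $f$ and join $e$.
- **Close**$(S,e,f,k)$: add $(e,f)$ to $M_k$ and close $S$ by $e$.
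- **Start**$(S)$: make $S$ the *current* component.

A Correct or Close instruction replaces the default action of its step. A Start instruction is carried out at the beginning of its step.

**Algorithm A.** For every advice, perform the following run.

*Merging Phase* (the steps before the first Start)

1. The default action is to take the first unfrozen component $S$, in a fixed order, that has a live leaving edge $f$ beating every other live edge leaving $S$ with respect to each of $M_1,M_2,M_3$, and to join $f$. We call $(S,f)$ the *proposal*.

*Walking Phase* (the remaining steps)

2. The default action is to close the current component by the live leaving edge that beats all the others with respect to $M_4$. After each step, the merged component becomes current.

*Output*

3. Abandon the run if an instruction or a required default action is impossible, or if a list exceeds $h$ pairs. Otherwise output $F$.

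**THEOREM 3.4.** *Under Properties A and B, Algorithm A outputs only spanning trees, and it outputs every isolated tree. It uses $m^{O(d\log m)}$ operations and tests of $\trianglelefteq$.*

*Proof.* Every step joins two components, so every output is a spanning tree. There are $m^{O(h)}$ advices and each run costs $m^{O(d)}$, which gives the bound.

Let $T^*$ be isolated. We construct a run in which $F\subseteq T^*$ and all edges of $T^*-F$ stay live. The components are then subtrees of $T^*$. Call a component *pendant* if exactly one edge of $T^*$ leaves it. Both edges of a pair cease to be live when the pair is recorded, so no edge is recorded twice.

*Three orders.* Root $T^*$ anywhere, order the children of each node, and identify each edge with its lower end. Let $<_1$ be the preorder, $<_2$ the postorder, and $<_3$ the postorder with the children reversed. They have the following property.

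($*$) For any edge $e$ of a path traversed in $T^*$, there is a $k$ such that all edges following $e$ on the path are larger than $e$ in $<_k$.

Indeed, if $e$ is traversed downward, the following edges are its descendants and $k=1$ works. If $e$ is traversed upward, they are ancestors of $e$, possibly followed by edges of a single branch to the right or to the left of $e$. Then $k=2$ or $k=3$ works.

*The Merging Phase.* At each step we do the following.

(i) If there is a proposal $(S,f)$ with $f\in T^*$, we give no instruction.

(ii) If there is a proposal $(S,f)$ with $f\notin T^*$, traverse $P(f)$ from its end in $S$. Let $e$ be the edge by which it leaves $S$, and take $k$ from ($*$). We issue Correct$(e,f,k)$. Since $f$ beats $e$ with respect to $M_k$, the edge $e$ does not beat $f$.

(iii) If there is no proposal but some pendant component $S$ is unfrozen, let $e$ be the edge of $T^*$ leaving $S$. There are a live edge $f\ne e$ leaving $S$ and a $k\le3$ such that $e$ does not beat $f$ with respect to $M_k$. We issue Close$(S,e,f,k)$. Only edges outside $T^*$ are discarded.

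(iv) Otherwise all pendant components are frozen, and we end the phase.

All recorded pairs are exchanges. We claim that $\to$ has no cycle on $M_k$, for $k\le3$.

First let $(e,f)$ be recorded by rule (iii), with component $S$. Then $S$ is one side of $T^*-e$, so $e\in P(f')$ holds exactly when $f'$ leaves $S$. An edge $f'$ recorded earlier has no end in $S$, since $S$ was unfrozen. An edge $f'$ recorded later does not leave $S$, since all live edges leaving $S$ ceased to be live at this step. Thus $(e,f)$ has no incoming arrow and lies on no cycle.

Now let $(e,f)\to(e',f')$, where both pairs were recorded in $M_k$ by rule (ii). Let $S$ be the component used for $(e,f)$. The edges of $P(f)$ that precede $e$ lie inside $S$ and belonged to $F$ at that step. The edge $e'$ is not among them. For if it was recorded earlier, $S$ would have been frozen, and if it was recorded later, it was still live at that step. Hence $e'$ follows $e$ on $P(f)$, and $e<_ke'$ by ($*$). This proves the claim.

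By Lemma 3.3 the three lists remain admissible, so each has at most $h$ pairs. Consequently at most $12h$ components are frozen. If $F\ne T^*$ at the end of the phase, there are therefore at most $12h$ pendant components.

*The Walking Phase.* We issue Start for a pendant component at the beginning, and again whenever the current component is not pendant. Let $S$ be the current component and $e$ the edge of $T^*$ leaving it. If $e$ beats all other live edges leaving $S$ with respect to $M_4$, the default action closes $S$ by $e$. Otherwise we choose such an edge $f$ that $e$ does not beat, and issue Close$(S,e,f,4)$.

After this step no live edge leaves $S$, so $e\notin P(f')$ for every $f'$ recorded later. All arrows on $M_4$ thus point from earlier pairs to later ones. Hence $M_4$ is admissible and has at most $h$ pairs.

Closing a pendant component never increases the number of pendant components. It decreases that number whenever the merged component is not pendant. So at most $12h$ Start instructions are issued. The advice has at most $3h+h+12h=16h$ instructions, and the run outputs $T^*$. $\square$

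*Proof of Theorem 3.1.* (b) Number the edges $a_1,\dots,a_m$ and put $\lambda(X)=\sum_{a_i\in X}2^i$. Define $X\trianglelefteq Y$ if $C(X)\prec C(Y)$, or if $C(X)\sim C(Y)$ and $\lambda(X)\le\lambda(Y)$. Properties 3 and 4 give Property A.

Sets that are incomparable under $\trianglelefteq$ have incomparable costs. A family of $j$ pairs with pairwise incomparable transversals thus gives a doubled path with $2^j$ inequivalent efficient costs. So Property B holds with $d=\lfloor\log w\rfloor$. In each class of efficient trees, the tree of least $\lambda$ is isolated. Theorem 3.4 now gives the result, since $m^{d\log m}\le w^{\log^2m}$.

(a) Give each edge an independent uniform weight $\tau$ in $\{1,\dots,R\}$, where $R=2mw$. Define $X\trianglelefteq Y$ if $C(X)\preceq C(Y)$ and $\tau(X)=\tau(Y)$. Property A is immediate. The weight of a nonempty set takes at most $mR$ values, so a collection of pairwise incomparable sets has at most $wmR$ members. Hence Property B holds with $d=\lfloor\log(2m^2w^2)\rfloor$.

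The isolation lemma [14] states that any fixed nonempty family of subsets of $A$ has a unique member of least weight with probability at least $1-m/R$. Apply it to each of the at most $w$ classes of efficient trees. With probability at least $1/2$, every class has a unique lightest member.

Such a member $T^*$ is isolated: if $T\trianglelefteq T^*$, then $T$ lies in the same class and has the same weight, so $T=T^*$. Theorem 3.4 completes the proof. $\square$

## 4. The Directed Problem and Its Algorithm

**THEOREM 4.1.** *Let $G$ be a directed graph with root $r$. Suppose that $V$ has Property 5 and width at most $w$, where $w\ge1$ is given. A deterministic algorithm finds a complete set of arborescences in $m^{O(w^2)}$ operations.*

We assume that no arc enters $r$. The first step is to derive a total order on which Edmonds' algorithm can run. Write $kv$ for the sum of $k$ copies of $v$, put $K=w!$, and define $\lambda$ as above. For nonempty arc sets, write $X<Y$ if
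$$KC(X)\prec KC(Y),\qquad\text{or}\qquad KC(X)\sim KC(Y)\ \text{ and }\ \lambda(X)<\lambda(Y).$$

**LEMMA 4.2.** *The relation $<$ is a strict total order. If $Z$ is disjoint from $X\cup Y$, then $X<Y$ if and only if $X\cup Z<Y\cup Z$. If $X<Y$ and the two costs are comparable, then $C(X)\preceq C(Y)$.*

*Proof.* For $u,v\in V$, two of the elements $iu\oplus(w-i)v$, $0\le i\le w$, are comparable. (Zero multiples are omitted.) By cancellation, $ku$ and $kv$ are comparable for some $1\le k\le w$. Since $k$ divides $K$, so are $Ku$ and $Kv$. This gives the first statement, and Properties 3 and 5 give the second.

For the third, suppose that $Ku\preceq Kv$ and $v\preceq u$. Then $u\oplus(K-1)v\preceq Ku\preceq v\oplus(K-1)v$, and cancellation gives $u\preceq v$. $\square$

We use the subtraction-free form of Edmonds' algorithm from [8]. The nodes are partitioned into *clusters*, which are initially singletons. Each cluster $S\ne\{r\}$ has a set of *permitted* entering arcs, initially all of them. For each permitted arc $a$ it stores a set $B(S,a)$, consisting of $a$ and an arborescence spanning $S$ from the head of $a$. For a singleton, $B(S,a)=\{a\}$. Let $b(S)$ be the permitted arc for which $B(S,a)$ is least under $<$.

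Suppose that the arcs $b(S_1),\dots,b(S_p)$ form a cycle on the clusters $S_1,\dots,S_p$. *Contracting* the cycle replaces these clusters by their union $S$. The permitted arcs of $S$ are the permitted arcs of the $S_i$ whose tails lie outside $S$. For such an arc $a$ entering $S_i$, put
$$B(S,a)=B(S_i,a)\cup\bigcup_{l\ne i}B(S_l,b(S_l)).\tag{4.1}$$
We call the $S_i$ the *parts* of $S$, and $b(S_i)$ the *cycle arc* of $S_i$.

To *prescribe* a permitted arc is to make it the only permitted arc of its cluster. An advice is now a sequence of at most $(2w-2)^2$ pairs $(t,a)$, each asking that $a$ be prescribed when exactly $t$ contractions have been made.

**Algorithm B.** For every advice, perform the following run.

*Contraction Phase*

1. Carry out the prescriptions that are due. Abandon the run if one is impossible, or if a cluster other than $\{r\}$ has no permitted arc.
2. If the arcs $b(S)$ contain a cycle of clusters, contract the first such cycle in a fixed order and return to step 1.

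*Expansion Phase*

3. Output the union of the sets $B(S,b(S))$.

Every output is an arborescence, and the total work is $m^{O(w^2)}$. Fix a class of efficient arborescences and let $T^*$ be its least member under $<$. To prove Theorem 4.1 it remains to show that some run outputs $T^*$.

An arborescence *conforms* to a cluster $S$ if its arcs with heads in $S$ form a set $B(S,a)$. It then enters $S$ exactly once, at a node that we call the *top* of $S$, and all nodes of $S$ descend from the top. (A node counts as its own descendant.) By (4.1) it conforms to all clusters inside $S$. It enters one part of $S$ from outside, and every other part by its cycle arc.

Suppose that $T^*$ conforms to all current clusters and enters each $S$ by a permitted arc $a(S)$. Call $S$ *deviating* if $a(S)\neq b(S)$. Call it *improvable* if, in addition, the tail of $b(S)$ is not a descendant in $T^*$ of the top of $S$.

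**LEMMA 4.3.** *Either some cluster is improvable, or step 2 contracts a cycle and preserves the supposition above, or step 3 outputs $T^*$.*

*Proof.* Suppose that step 2 selects a cycle. At least one of its clusters deviates, since $T^*$ is acyclic. If exactly one does, then $T^*$ enters the union through that cluster, and it conforms to the union by (4.1).

If several deviate, choose the one, $S$, whose top is deepest in $T^*$. Follow $T^*$ toward the root from the tail of $b(S)$. This path runs backward along the cycle to the top of another deviating cluster without meeting $S$. By the choice of $S$, it does not meet the top of $S$ afterwards. So $S$ is improvable.

Suppose now that there is no cycle. If no cluster deviates, the output is $T^*$. Otherwise take a deviating cluster $S$ nearest to $r$ in the arborescence formed by the arcs $b(\cdot)$. The path of $T^*$ from $r$ to the tail of $b(S)$ meets only clusters that do not deviate. So $S$ is improvable. $\square$

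Consider the run that prescribes $a(S)$ as long as some cluster $S$ is improvable, and otherwise proceeds with the algorithm. By Lemma 4.3 it outputs $T^*$. We must bound its number of prescriptions.

Each prescription defines a *move*: replace $B(S,a(S))$ by $B(S,b(S))$, with $b(S)$ taken just before the prescription. The new set is smaller under $<$. The *tail* of the move is the tail of that arc $b(S)$.

A prescribed cluster never deviates again, so the prescribed clusters are distinct. Any two of them are disjoint or nested. If a prescribed cluster $S$ becomes a part of a larger cluster, its only permitted arc is its cycle arc. All sets $B(S',a)$ with $S'\supsetneq S$ therefore agree with $T^*$ on the arcs with heads in $S$. Thus different moves change the entering arcs of disjoint sets of nodes. Call a set of moves *compatible* if applying any subset of them to $T^*$ gives an arborescence.

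**LEMMA 4.4.** *No $w$ moves are compatible.*

*Proof.* Otherwise, applying them one at a time gives arborescences $T^*=T_0,T_1,\dots,T_w$. Two of these, $T_i$ and $T_j$ with $i<j$, have comparable costs. Let $X$ and $Y$ be the sets of arcs removed and added by moves $i+1,\dots,j$. By cancellation, $C(X)$ and $C(Y)$ are comparable.

Repeated use of Lemma 4.2 gives $Y<X$, and hence $C(Y)\preceq C(X)$. The arborescence $T=(T^*-X)\cup Y$ then satisfies $C(T)\preceq C(T^*)$ and $T<T^*$. This contradicts the choice of $T^*$. $\square$

**LEMMA 4.5.** *If $k$ prescribed clusters are pairwise disjoint, or pairwise nested, then at least $k/2$ of their moves are compatible.*

*Proof.* Let the clusters be $S_1,\dots,S_k$. Let $v_i$ be the top of $S_i$ in $T^*$ and $t_i$ the tail of its move. Recall that $t_i$ does not descend from $v_i$ in $T^*$.

*Disjoint clusters.* Consider a preorder of $T^*$ and the preorder with the children reversed. The node $t_i$ precedes $v_i$ in at least one of them. Choose an order in which this holds for at least $k/2$ indices, and apply any subset of those moves.

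Give every node of a moved cluster $S_i$ the position of $v_i$, and every other node its own position. Each arc of the result either belongs to the arborescence inside a moved cluster or strictly increases the position. So the result is acyclic. As one arc enters each node other than $r$, it is an arborescence.

*Nested clusters.* Let $S_1\subset\dots\subset S_k$. Let $j(i)$ be the least $j$ such that $t_i$ descends from $v_j$, or $\infty$ if there is none. Then $j(i)>i$, so the pairs $\{i,j(i)\}$ with $j(i)$ finite form a forest. A two-coloring of this forest gives a set $I$ of at least $k/2$ indices such that
$$j(i)\notin I\quad\text{for all }i\in I.\tag{4.2}$$
Subsets of $I$ also satisfy (4.2), so it suffices to show that applying all moves of $I$ gives an arborescence.

We apply them in decreasing order. Let $l$ be the next index and $T$ the current arborescence. We maintain two conditions. First, $T$ agrees with $T^*$ on the arcs with heads in $S_l$. Second, for every remaining $i\in I$, the least $j\le l$ such that $t_i$ descends from $v_j$ in $T$ either equals $j(i)$ or does not exist.

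In particular $t_l$ does not descend from $v_l$, so move $l$ produces an arborescence $T'$. It agrees with $T^*$ on the arcs with heads in $S_{l-1}$.

Let $i<l$ belong to $I$. If $t_i$ does not descend from $v_l$ in $T$, its path from the root is unchanged. Otherwise (4.2) shows that it descends from $v_{l-1}$ in $T$. In this case we claim that either the path from $v_{l-1}$ to $t_i$ is unchanged, or $t_i$ does not descend from $v_{l-1}$ in $T'$. Both alternatives preserve the second condition.

Suppose that the path changes, and let $p$ be its last node whose entering arc changes. Then $p\in S_l-S_{l-1}$, and the unchanged path from $p$ to $t_i$ avoids $S_{l-1}$. Let $Q$ be the smallest cluster containing both $p$ and $S_{l-1}$, and let $Q'$ be the part of $Q$ containing $p$. Then $v_{l-1}\in Q-Q'$, and both $T$ and $T'$ conform to $Q$.

If an arborescence conforming to $Q$ enters $Q$ at $Q'$, its path from $r$ to $p$ avoids $Q-Q'$. In $T$ this path contains $v_{l-1}$, so $T$ enters $Q'$ by its cycle arc. If $T'$ did the same, the two would agree at $p$. Hence $T'$ enters $Q$ at $Q'$, and its path from $r$ through $p$ to $t_i$ avoids $v_{l-1}$. This proves the claim. $\square$

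*Proof of Theorem 4.1.* By Lemmas 4.4 and 4.5, a nested chain of prescribed clusters has at most $2w-2$ members, and so does a family of disjoint ones. Group the prescribed clusters by the number of prescribed clusters containing them. There are at most $2w-2$ groups, and each consists of disjoint clusters. Thus the run makes at most $(2w-2)^2$ prescriptions, and it is among the runs of Algorithm B. $\square$

## 5. Applications

**Arborescences with a group constraint.** Give each arc a label in a finite abelian group $H$, and ask for the best arborescence with a specified label sum. Let the costs lie in a totally ordered semigroup $U$ with Property 5. Order $V=U\times H$ by $(u,g)\preceq(u',g')$ if $u\preceq u'$ and $g=g'$. This order is cancellative and has width $|H|$. Theorem 4.1 finds an optimum for every attainable label sum, deterministically and in polynomially many operations for fixed $H$.

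This covers the three objectives of [8]. For the sum objective, take $U=\mathbb R$. For the other two, let $U$ consist of the finite multisets of reals under union, with $X\prec Y$ if the largest number whose multiplicities differ occurs more often in $Y$. An optimum in this order minimizes the largest cost. For every $k$, it also minimizes the vector of the $k$ largest costs lexicographically.

**Spanning trees with side criteria.** Let $U$ be any of the totally preordered semigroups of [8], cancellative or not. Give the edges labels in any commutative semigroup with at most $w$ elements, and order the product as above. Theorem 3.1(a) finds, with probability at least $1/2$, an optimal spanning tree for every attainable label.

The label may record the set of service providers used, or the values of several bottleneck criteria, or a bounded integer length. Combinations of these are allowed. The running time is quasi-polynomial in $m$ whenever the number of labels is.

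**General dominance orders.** Property 4 holds for real vectors under componentwise comparison. It also holds for finitely supported distributions under convolution and stochastic dominance, because strict dominance makes the means differ. Here the width of $V$ is infinite, and Theorem 3.1(b) applies through its hypothesis on doubled paths.

That hypothesis cannot be avoided in the following sense. Take any $V$ with Property 4, and any class of instances that contains the doubled paths formed from the edges of its members. If its doubled paths have complete sets of quasi-polynomial size, then Theorem 3.1(b), run with that bound, solves every instance of the class in quasi-polynomially many operations. If they do not, the output alone is too large.
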